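# The Computational Complexity of Stochastic Routing with Independent Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact complexity of the Probabilistic Traveling Salesman Problem with Deadlines. De Campos, Stamoulis and Weyland proved $NP^{PP}$-hardness for an extension with correlated customers, and asked whether a natural stochastic optimization problem can be as hard without dependencies. We show that the original, independent problem is. Fix any rational $0<p<1$ and encode all numbers in binary. Then the decision variant is $NP^{PP}$-complete and the optimization variant is $FP^{NP^{PP}}$-complete, even if all customers are present independently with probability $p$, have the same penalty, and lie on a line. For customers on two parallel lines, with rounded Euclidean distances, the same holds even with one common deadline.

**Keywords:** stochastic vehicle routing, computational complexity, counting hierarchy, independent random variables, chance constraints

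## 1 Introduction

Stochastic optimization combines a search over exponentially many solutions with an average over exponentially many scenarios. De Campos, Stamoulis and Weyland [2] showed that a broad class of such problems has its decision variants in $NP^{\#P[1]}=NP^{PP}$ and its optimization variants in $FP^{NP^{PP}}$. They also proved $NP^{PP}$-hardness for a version of the Probabilistic Traveling Salesman Problem with Deadlines (PTSPD, [1]) in the Euclidean plane. Their reduction uses perfectly correlated customers to copy the values of variables, and they asked whether the same hardness can occur for a natural problem with independent random variables. For the PTSPD itself, where customers are independent, the best lower bound we know of is #P-hardness [15]. Bounds at this lower level are also known for deadline probabilities of independent sums [5] and, recently, for other stochastic scheduling and routing problems [10, 11].

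In this paper we answer the question by closing the gap for the PTSPD. Let all customers have the same fixed rational probability $0<p<1$ and the same penalty, with numbers encoded in binary. On a line, the decision variant is $NP^{PP}$-complete under many-one reductions (Theorem 4), and the optimization variant is $FP^{NP^{PP}}$-complete under reductions with a single call (Theorem 5). These results imply both hardness theorems of [2]. For $p=1$ the same problem is solvable in polynomial time. On two parallel lines, with rounded Euclidean distances, completeness holds with one common deadline, and it extends to proportional penalties, to the skipping of late customers and to chance constraints (Theorem 6). The binary encoding is needed unless $NP^{PP}=NP$, since the PTSPD with unary travel times is in NP.

Section 2 describes the model and Section 3 collects upper bounds. Section 4 contains the reductions, and Section 5 discusses their consequences.

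## 2 The Stochastic Routing Model

An instance of the PTSPD has a set $V$ of $\nu$ locations, consisting of a depot and customers, and travel times $d:V\times V\to\mathbb{Q}_{\ge0}$. Each customer $v$ has a probability $p(v)$, a deadline $t(v)$ and a penalty $h(v)$. These are nonnegative rationals given in binary. Customers are present independently.

A *tour* $\tau$ is an ordering of $V$ that starts with the depot. In each scenario the vehicle leaves at time 0, visits the present customers in the order of $\tau$, and returns. We call this the *route*. A customer is *late* if it is present and is reached strictly after its deadline. (With integer data, the non-strict convention just shifts all deadlines by one.) The cost of a tour is

$$f(\tau)=\mathbb{E}[\text{length of the route}]+\sum_v h(v)\Pr(v\text{ is late}),$$

and $f^*$ is the minimum cost. The *decision variant* asks whether $f^*$ is at most a given bound. The *optimization variant* asks for an optimal tour.

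An instance is *$p$-uniform* if all customers have probability $p$ and the same penalty $h$. In a *line instance* the locations are integers and $d(u,v)=|u-v|$. As in [2], customers may share a position.

Unless stated otherwise, we use the *fixed penalties* above. Section 4.4 also treats three other models going back to [1].

- With *proportional penalties*, a late customer costs $h(v)$ times its delay.
- With *skipping*, a present customer that would be reached late is not visited and costs $h(v)$.
- With *chance constraints*, we ask whether some tour makes each customer late with at most a given probability.

We use the equalities $NP^{PP}=NP^{\#P[1]}=NP^{\#P}$ of Torán [12]; see also [9]. Hardness of decision problems refers to polynomial-time many-one reductions. A function or search problem is $FP^{NP^{PP}}$-hard if every function in this class can be computed in polynomial time from any correct answer to one instance. These are the metric reductions of [7].

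## 3 General Upper Bounds

In all our models, the probabilities and costs of scenarios are polynomial-time computable rationals with a common denominator of polynomial length. The general bounds of [2] therefore apply.

**Theorem 1 ([2], Theorems 4 and 5).** *The decision problems of Section 2 are in $NP^{PP}$. In the three penalty models, $f^*$ and an optimal tour can be computed in $FP^{NP^{PP}}$.*

The next two results limit what a hardness proof can achieve. Both use known techniques. The first applies the rounding method used for counting knapsack solutions and for sums of independent variables [4, 8].

**Theorem 2.** *The following hold for the PTSPD with fixed penalties and any rational $0<\varepsilon\le1$.*

*(i) The cost of a tour can be approximated within a factor $1+\varepsilon$ in deterministic time polynomial in the input size and $1/\varepsilon$.*

*(ii) A tour of cost at most $(1+\varepsilon)f^*$ can be found in such time with an NP oracle.*

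*(iii) If the travel times are integers given in unary, the decision variant is in NP.*

*Proof.* Let the tour be $v_0,\dots,v_{\nu-1}$, with $p(v_0)=1$. The expected length is computable exactly by summing over the possible edges. Let $F_j(\sigma)$ be the probability that the arrival time at $v_j$ exceeds $\sigma$ when $v_j$ is forced to be present. Then $F_0$ is the indicator of $\sigma<0$, and

$$F_j(\sigma)=\sum_{i<j}p(v_i)\prod_{i<r<j}(1-p(v_r))\;F_i\big(\sigma-d(v_i,v_j)\big).$$

With unary travel times this recursion can be evaluated exactly in polynomial time, which proves (iii).

In general, each nonzero value of $F_j$ is at least $\mu$, the smallest positive probability of a scenario. Put $\eta=\varepsilon/(2\nu)$. Define $\tilde F_j$ by the same recursion, rounding each nonzero value up to the next number of the form $\mu(1+\eta)^r$ after every step. By induction,

$$F_j\le\tilde F_j\le(1+\eta)^jF_j\le(1+\varepsilon)F_j.$$

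Each $\tilde F_j$ is nonincreasing, so it has $O(\eta^{-1}\log(2/\mu))$ jumps. Each jump lies at a sum of at most $j$ travel times. Hence all these functions can be computed in polynomial time, which proves (i). Minimizing the approximate cost by binary search with an NP oracle gives (ii). □

The second result is a variant of the standard dynamic program for deadlines on a line [13].

**Theorem 3.** *The PTSPD is solvable in polynomial time on $1$-uniform line instances.*

*Proof.* We may assume that each customer is served when its position is first passed. The served positions then always form an interval around the depot. A state records this interval, the end at which the vehicle stands, and the number of late customers so far. For each of the $O(\nu^3)$ states it suffices to keep the earliest time, since an earlier time makes no continuation more expensive. A transition extends the interval by one position to the left or right. □

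## 4 Hardness Results for the Independent PTSPD

Throughout this section, $p$ is a fixed rational with $0<p<1$, and $q=1-p$. We first define two auxiliary problems. We then treat the decision and optimization variants on a line, and finally the case of a common deadline.

### 4.1 Problem Definitions

**Problem 1 (Maximum Counting).** Given a circuit $\Gamma(x,y)$ of NAND gates, with $x\in\{0,1\}^k$ and $y\in\{0,1\}^{k'}$, maximize $N(x)=|\{y:\Gamma(x,y)=1\}|$. We write $N^*$ for the maximum.

The following lemma combines the arguments of Torán [12] and Krentel [7]. We include a proof for completeness. It uses the class GapP of differences of #P functions. This class contains the polynomial-time integer functions and is closed under subtraction, multiplication and uniform sums of polynomially many terms [3].

**Lemma 1.** *Deciding whether $N^*\ge N_0$ for a given integer $N_0$ is $NP^{PP}$-hard. Computing $N^*$ and computing a maximizer are both $FP^{NP^{PP}}$-hard.*

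*Proof.* Consider a polynomial-time machine that, on input $I$, asks exactly $r$ queries to a language accepted by a nondeterministic polynomial-time machine with a #SAT oracle. Let $x=(u,v)$. The string $u\in\{0,1\}^r$ proposes answers to the queries. We read it as a binary number with the first answer most significant. The string $v$ lists an accepting computation path for each query that $u$ answers with 1, including claimed values for all #SAT calls on these paths.

Put $g(x)=1$ if $v$ is not such a list. Otherwise let $g(x)$ be the sum of the squared differences between the claimed and the true values. Then $G(x)=u-2^rg(x)$ is a GapP function of $(I,x)$, and it is negative whenever $g(x)\ne0$.

The true answer string $u^*$ admits a $v$ with $g=0$. No $u>u^*$ does, since at the first position where they differ, $u$ answers a false query with 1. Hence $\max G=u^*$, and every maximizer starts with $u^*$.

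Write $G=G_1-G_2$, where $G_1$ and $G_2$ count witnesses of a common length $e$ depending only on $|I|$. Counting the witnesses of $G_1$ together with the non-witnesses of $G_2$ gives a circuit with $N(x)=2^e+G(x)$. Both $N^*$ and any maximizer reveal $u^*$, and hence the output of the machine. For the decision statement, let $I$ be the only query and take $N_0=2^e+1$. □

A *coin* is a 0/1 random variable that equals 1 with probability $p$.

**Problem 2 (Delay Selection).** We are given nonnegative integers $T$ and $a_{i,b},c_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. For independent coins $\xi_1,\dots,\xi_n$ and $w\in\{0,1\}^n$, let

$$S_w=\sum_{i=1}^n\big(c_{i,w_i}+a_{i,w_i}\xi_i\big).$$

The task is to minimize $\Pr(S_w>T)$.

For $n\ge k$ we write $N(w)=N(w_1,\dots,w_k)$.

### 4.2 Hardness of the Decision Variant

The reduction has two steps. We first encode a circuit in an instance of Delay Selection. We then realize $S_w$ as the delay of a vehicle that oscillates on a line.

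**Turning the circuit into a random sum.** As in [2], random variables guess the chosen assignment, and a wrong guess causes a delay. We replace the dependencies of [2] by linear equations, stored in the digits of one large number as in the classical reduction to Subset Sum [6]. The bias of the coins is removed by von Neumann's pairing [14].

A deadline tests only an inequality, so scenarios that violate the equations also contribute to the objective. We choose the equations so that this contribution is independent of the selection and can be computed exactly. The second identity below is needed only for proportional penalties.

**Lemma 2.** *From $\Gamma$ one can compute in polynomial time an instance of Delay Selection with $n\ge k$, and rationals $\alpha\le p^3$, $\beta>0$ and $\gamma$, such that for all $w$*

$$\Pr(S_w>T)=\alpha-\beta N(w),\qquad \mathbb{E}\big[(S_w-T-1)^+\big]=\gamma+\beta N(w).$$

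*Proof.* Let $\Gamma$ have $m$ gates, one of which is the output. Introduce a *wire bit* for every input and every gate, and three *auxiliary bits* $e_{g,0},e_{g,1},e_{g,2}$ for every gate $g$. These $M=k+k'+4m$ bits are the coins $\xi_1,\dots,\xi_M$, with $\xi_1,\dots,\xi_k$ belonging to the inputs $x$. Each bit $\xi_j$ has a partner coin $\xi_{M+j}$. Three further coins give $n=2M+3$.

For a gate $g$, let $U_g$ be the sum of its two input wire bits plus twice its own wire bit. Then $0\le U_g\le4$, and the wire bits obey the NAND rule at $g$ exactly when $U_g\in\{2,3\}$. Define the *digits* $H_1,\dots,H_r$, where $r=1+M+m$, in the following order:

1. the guard digit $\xi_{n-2}+\xi_{n-1}+\xi_n-3$;
2. the pair digits $\xi_j+\xi_{M+j}-1$, for $j=1,\dots,M$;
3. the gate digits $U_g-e_{g,0}-2e_{g,1}-4e_{g,2}$, for $g=1,\dots,m$.

Let $\Omega$ be the event that all digits vanish or the first nonzero digit is positive. Put $\alpha=\Pr(\Omega)$. The guard digit is never positive, so $\alpha\le p^3$.

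*Claim: $\alpha$ and all probabilities $\Pr(\Omega,\ \xi_j=1)$ are computable in polynomial time.*

Split $\Omega$ according to which digit, if any, is the first nonzero one. The guard and pair digits involve disjoint sets of at most three coins. Their parts therefore have probabilities given by explicit products, with or without the requirement $\xi_j=1$.

Now condition on the vanishing of all guard and pair digits, an event of probability $p^3(2pq)^M$. The $M$ bits are then independent and uniform. Whatever the wire bits are, a gate digit vanishes for exactly one of the eight values of its auxiliary bits. So the first $g$ gate digits vanish with probability $8^{-g}$. Given that they do, the wire bits and the auxiliary bits of the remaining gates are still independent and uniform. Each coin is now a function of at most three of these free bits, and the next digit is a function of at most six. The required conditional probabilities are found by enumerating at most nine bits. This proves the claim.

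The same description shows that $\Pr(\Omega,\ \xi_i=b)>0$ for $i\le k$ and $b\in\{0,1\}$. We can therefore compute positive integers $\theta_{i,0},\theta_{i,1}$ with

$$\theta_{i,0}\Pr(\Omega,\ \xi_i=1)=\theta_{i,1}\Pr(\Omega,\ \xi_i=0).\tag{1}$$

Let $\xi_{\rm out}$ be the wire bit of the output gate, and let $B=8+m+\sum_{i,b}\theta_{i,b}$. For $x\in\{0,1\}^k$ put

$$W_x=(1-\xi_{\rm out})+\sum_{g}(1-e_{g,1})+\sum_{i\le k}\theta_{i,x_i}|\xi_i-x_i|,\qquad Z_x=\sum_{j=1}^rB^{\,r+1-j}H_j+W_x.$$

An integer $\sum_j z_jB^j$ with integers $|z_j|<B$ has the sign of its leading nonzero $z_j$. Since $|H_j|<B$ and $0\le W_x<B$, we have $Z_x\ge0$ exactly on $\Omega$. Moreover, $Z_x=0$ exactly when all digits and $W_x$ vanish.

If a gate digit vanishes, then $e_{g,1}=1$ is equivalent to $U_g\in\{2,3\}$. Thus $Z_x=0$ says that the wire bits describe an accepting computation on some input $(x,y)$, and that all other coins take the unique values that make the digits vanish. There are $N(x)$ such outcomes, each of probability $\beta=p^3(pq)^M$. Consequently

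$$\Pr(Z_x>0)=\alpha-\beta N(x),\qquad \mathbb{E}[(Z_x-1)^+]=\mathbb{E}[(Z_x-1)\mathbf 1_\Omega]+\beta N(x).$$

By (1), $\gamma=\mathbb{E}[(Z_x-1)\mathbf 1_\Omega]$ does not depend on $x$. It is computable by the claim, because $Z_x$ is an affine function of the coins.

It remains to write $Z_x$ as $S_w-T$, where $x=(w_1,\dots,w_k)$. The coefficient of $\xi_i$ in $Z_x$ depends only on $x_i$ if $i\le k$, and does not depend on $x$ otherwise. Call it $a_{i,w_i}$. It is positive: $\xi_i$ has coefficient $+1$ in the first digit that contains it, and its coefficients in all digits and in $W_x$ are smaller than $B$ in absolute value. Put $c_{i,1}=\theta_{i,1}$ for $i\le k$, and let all other $c_{i,b}$ be zero. Finally, let $-T$ be the value of $Z_{0\cdots0}$ when all coins are 0. The guard digit is then $-3$, so $T>0$. All these numbers have polynomial length. □

**Placing the sum on a line.** Take the instance from Lemma 2 and put

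$$A=1+T+\sum_{i,b}(a_{i,b}+c_{i,b}),\qquad \lambda_i=100^iA,\qquad K=s+1+\lceil s/p\rceil,$$

where the positive integer $s$ is chosen later. Note that $S_w\le A$.

The depot is at 0. For $i=1,\dots,n$, *stage* $i$ consists of four groups of $K$ customers each. The two *outer* groups $R_i^1$ and $L_i^0$ each contain one *coin customer*. All other members of the groups are called *anchors*.

| Group | Position of the anchors | Position of the coin customer | Deadline |
|---|---|---|---|
| $R_i^0$ | $\lambda_i$ | none | $5\lambda_i/2$ |
| $R_i^1$ | $2\lambda_i+c_{i,1}$ | $2\lambda_i+c_{i,1}+a_{i,1}$ | $5\lambda_i/2$ |
| $L_i^0$ | $-(2\lambda_i+c_{i,0})$ | $-(2\lambda_i+c_{i,0}+a_{i,0})$ | $11\lambda_i/2$ |
| $L_i^1$ | $-\lambda_i$ | none | $11\lambda_i/2$ |

Stage $n+1$ is a single customer $z$ at $\lambda_{n+1}$, with deadline $\lambda_{n+1}+6\sum_{i\le n}\lambda_i+2T$.

In stage $i$ the vehicle is meant to turn at $R_i^{w_i}$ and then at $L_i^{w_i}$. Either choice gives up one outer group. Once $w$ is fixed, we identify $\xi_i$ with the presence of the coin customer in $R_i^{w_i}\cup L_i^{w_i}$. Let $\ell(\tau)$ be the expected number of late customers.

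**Lemma 3.** *Let $\delta=3nKq^s$.*

*(a) For every $w$ there is a tour $\tau$ with $\ell(\tau)\le nKp+p\Pr(S_w>T)$.*

*(b) From every tour $\tau$ one can compute in polynomial time a $w$ with $\ell(\tau)\ge nKp+p\Pr(S_w>T)-\delta$.*

*Proof.* (a) Take the stages in order. In stage $i$ visit $R_i^0,L_i^1,L_i^0$ if $w_i=0$, and $R_i^0,R_i^1,L_i^1$ if $w_i=1$. Each coin customer comes last in its group. Then visit $z$, and finally the $n$ omitted groups. The omitted groups contribute at most $nKp$ to $\ell(\tau)$.

Compare the route with a walk that also visits the absent anchors of the groups before $z$, and returns to 0 after every stage. By the triangle inequality, the route reaches no customer later than this walk does. The walk spends time $6\lambda_i+2(c_{i,w_i}+a_{i,w_i}\xi_i)$ on stage $i$. It reaches the right customers of this stage by time $2\lambda_i+\rho_i$ and the left ones by time $5\lambda_i+\rho_i$, where

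$$\rho_i=6\sum_{j<i}\lambda_j+2A<\lambda_i/2.$$

So no customer before $z$ is late. The walk reaches $z$ at time $\lambda_{n+1}+6\sum_{i\le n}\lambda_i+2S_w$. Hence $z$ is late only if it is present and $S_w>T$.

(b) Suppose that $u$ precedes $v$ in $\tau$, that both are present, and that $v$ belongs to stage $i\le n$. Then $v$ is late in each of the following cases.

- (F1) $u$ belongs to a later stage. The arrival time is at least $100\lambda_i$.
- (F2) $u$ is a left and $v$ a right customer of stage $i$. The arrival time is at least $3\lambda_i$.
- (F3) $u$ and $v$ belong to different outer groups of stage $i$. The arrival time is at least $6\lambda_i$.

Fix a stage $i\le n$. Let $G$ be the outer group whose $s$-th member, in the order of $\tau$, comes first. Let $G'$ be the other outer group. Define $w_i$ to be the superscript of $G$. We distinguish two cases.

*Case 1: no member of $G'$ precedes the $s$-th member of $G$.* By (F3), every member of $G'$ is late with probability at least $p(1-q^s)$. So $G'$ alone contributes at least $Kp-Kq^s$ to $\ell(\tau)$.

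*Case 2: some member of $G'$ does.* By (F3), each of the last $K-s$ members of $G$ is late with probability at least $p^2$. Each of the last $K-s$ members of $G'$ is late with probability at least $p(1-q^s)$. Since $(K-s)p^2\ge sp+p^2$, the stage contributes at least $Kp-Kq^s+p^2$.

In particular, the first $n$ stages contribute at least $nKp-nKq^s$. Now consider the sequence of sets

$$R_1^{w_1},\ L_1^{w_1},\ \dots,\ R_n^{w_n},\ L_n^{w_n},\ \{z\}.$$

Suppose that a member $v$ of one of these sets is preceded in $\tau$ by a member of a later set. By (F1) or (F2), $v$ is late with probability at least $p^2$. Also, $v$ is not in the group $G'$ of its stage. So in both cases that stage contributes at least $Kp-Kq^s+p^2$. As $p^2\ge p\Pr(S_w>T)$, the assertion follows.

Otherwise these sets appear in $\tau$ one after another. Except with probability $2nq^{K-1}$, each of the first $2n$ sets contains a present anchor. If this happens and $z$ is present, shortcut the route to the outermost present customer of each set. This shows that $z$ is reached no earlier than $\lambda_{n+1}+6\sum_{i\le n}\lambda_i+2S_w$. Thus $z$ is late with probability at least $p\Pr(S_w>T)-2nq^{K-1}$. Adding the contribution of the first $n$ stages proves (b). □

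**Combining the two steps.** Put $\varepsilon=p\beta$ and choose the least $s$ with $\delta\le\varepsilon/4$. Since $p$ is fixed, $K=O(s)$ and $\log(1/\beta)=O(n)$. Hence $s=O(n)$, and the instance has polynomial size. With $\kappa=nKp+p\alpha$, Lemmas 2 and 3 give two properties.

- (P1) For every $w$, some tour satisfies $\ell(\tau)\le\kappa-\varepsilon N(w)$.
- (P2) Every tour yields in polynomial time a $w$ with $\ell(\tau)\ge\kappa-\varepsilon N(w)-\varepsilon/4$.

Let $\Delta$ be the largest travel time, and give all customers the penalty $h=\lceil4\nu\Delta/\varepsilon\rceil$. Every route has length at most $\nu\Delta$, so

$$\ell(\tau)\le f(\tau)/h\le\ell(\tau)+\varepsilon/4.\tag{2}$$

Together with (P1) and (P2), this yields

$$\big|\,f^*/h-(\kappa-\varepsilon N^*)\,\big|\le\varepsilon/4.\tag{3}$$

Therefore $N^*\ge N_0$ if and only if $f^*\le h(\kappa-\varepsilon N_0+\varepsilon/2)$. With Lemma 1 and Theorem 1 we obtain our main result.

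**Theorem 4.** *For every fixed rational $0<p<1$, the decision variant of the PTSPD with independent customers is $NP^{PP}$-complete, even on $p$-uniform line instances.*

Shared positions are not essential. Before choosing $h$, multiply all positions by $4\nu^2$, shift the $j$-th customer by $j$, and replace each deadline $t$ by $4\nu^2t+2\nu^2$. The positions become distinct. The shifts change arrival times by less than $\nu^2$, so the same customers are late in every scenario.

### 4.3 Hardness of the Optimization Variant

The same instances serve for the optimization variant. By (3), $N^*$ is the integer nearest to $(\kappa-f^*/h)/\varepsilon$. Next let $\tau$ be any optimal tour, and let $w$ be given by (P2). By (2) and (3),

$$\kappa-\varepsilon N(w)-\varepsilon/4\ \le\ f^*/h\ \le\ \kappa-\varepsilon N^*+\varepsilon/4.$$

So $N(w)\ge N^*-1/2$, which means that $(w_1,\dots,w_k)$ is a maximizer. It is read off from the order of the tour, without evaluating any cost. Lemma 1 and Theorem 1 give the following.

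**Theorem 5.** *For every fixed rational $0<p<1$, computing an optimal tour and computing $f^*$ are both $FP^{NP^{PP}}$-complete for the PTSPD with independent customers, even on $p$-uniform line instances.*

### 4.4 Hardness with a Common Deadline

On the line, the structure of a good tour was enforced by many different deadlines. With a second line, one deadline is enough.

**The instance.** Take the instance from Lemma 2, with $A$ as before. Let $T'\in\{T,T+1\}$, and let $K\ge2$ be a new parameter. Put

$$\nu=2nK+2,\qquad\lambda=100\nu A^2,\qquad\Lambda=100\nu\lambda^2.$$

The depot is at $(0,0)$. Stage $i\le n$ has two groups $G_i^0$ and $G_i^1$. The group $G_i^b$ consists of $K-1$ anchors at $(i\Lambda+c_{i,b},\,b\lambda)$ and a coin customer at $(i\Lambda+c_{i,b}+2a_{i,b},\,b\lambda)$. Stage $n+1$ is a customer $z$ at $((n+1)\Lambda,0)$. The common deadline is

$$D=(n+1)\Lambda+n\lambda-\sum_{i,b}c_{i,b}+2T'.$$

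Travel times are Euclidean distances rounded to the nearest integer. On these points they equal the distances in the maximum norm. To see this, use $\sqrt{X^2+Y^2}-X\le Y^2/(2X)$. The two norms differ by at most $2A^2/\lambda$ within a stage, and by at most $\lambda^2/\Lambda$ otherwise. Both bounds are below $1/(2\nu)$. So the travel time is $\lambda$ between the two groups of a stage, and is the horizontal distance for all other pairs.

Define the *excess* of an edge as its travel time minus its signed horizontal displacement. Excesses are nonnegative. A path from the depot to $z$ has length $(n+1)\Lambda$ plus its total excess.

**Analyzing the tours.** Let $\varphi$ be a nondecreasing function that vanishes on $(-\infty,0]$. *Charge* a present customer $\varphi(\sigma-D)$ if it is reached at time $\sigma$. Put

$$\Phi(w)=p\,\mathbb{E}\big[\varphi(2S_w-2T')\big],\qquad\delta=2nq^{K-1}.$$

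Lemma 2 gives $\Phi(w)\le p^4\varphi(2A)$.

**Lemma 4.** *(a) For every $w$ there is a tour in which only $z$ can be late, and the expected charge of $z$ is at most $\Phi(w)$.*

*(b) From every tour one can compute in polynomial time a $w$ such that the expected charge of the last customer of the tour is at least $\Phi(w)-\delta\varphi(2A)$.*

*Proof.* (a) Take the stages in order. In stage $i$ visit $G_i^{w_i}$ and then the other group, each with its coin customer last. Let $\xi_i$ be the presence of the coin customer of $G_i^{w_i}$.

Consider the walk that also visits all absent anchors. Its only edges of positive excess are those between the two groups of a stage. For $b=w_i$, this edge has excess

$$\lambda+c_{i,b}+2a_{i,b}\xi_i-c_{i,1-b}=\lambda-c_{i,0}-c_{i,1}+2(c_{i,b}+a_{i,b}\xi_i).\tag{4}$$

So the walk reaches $z$ at time $D+2S_w-2T'\le D+2A$. It reaches all other customers at least $\Lambda-2A>2A$ earlier. The actual route is no slower, which proves (a).

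(b) Note that $D+2A\le(n+1)\Lambda+n\lambda+4A$. Call a scenario *full* if every group contains a present anchor. This fails with probability at most $\delta$. There are three cases.

*Case 1: a customer $u$ precedes a customer $v$ of an earlier stage.* With probability at least $p^4$, the customers $u$, $v$, $z$ and the last customer are all present. On its way to the last customer, the vehicle then moves at least $(n+1)\Lambda$ to the right and at least $\Lambda-2A$ to the left. It arrives after time $D+2A$. The expected charge is at least $p^4\varphi(2A)$, so any $w$ will do.

*Case 2: the stages are in order, but the two groups of some stage interleave.* Then $z$ is last. The interleaved stage contains customers $u,v,u'$, in this order, with $u,u'$ in one group and $v$ in the other. With probability at least $p^4-\delta$, the scenario is full and $u,v,u',z$ are present. The route then has at least $n+1$ edges between the two groups of a stage, each of excess at least $\lambda-2A$. Since $\lambda\ge2A(n+3)$, it reaches $z$ no earlier than $D+2A$. Again any $w$ will do.

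*Case 3: the stages are in order and each group is consecutive.* Let $G_i^{w_i}$ be the first group of stage $i$. Consider a full scenario in which $z$ is present. Shortcut the route so that, before $z$, it keeps one anchor of every group and the present coin customers of the groups $G_i^{w_i}$. The excess in stage $i$ is then given by (4), unless the retained coin customer precedes the retained anchor of its group. In that event it is larger by $2a_{i,w_i}$. Hence $z$ is reached no earlier than $D+2S_w-2T'$. Discarding the scenarios that are not full loses at most $\delta\varphi(2A)$ from $\Phi(w)$. □

**The four models.** For each model we establish (P1) and (P2), where $\ell$ is now the expected penalty for $h=1$ unless stated otherwise.

*Fixed penalties.* Let $T'=T$, and let $\varphi$ be the indicator of the positive numbers. Put $\kappa=p\alpha$ and $\varepsilon=p\beta$, and choose the least $K\ge2$ with $\delta\le\varepsilon/4$. Then $\Phi(w)=\kappa-\varepsilon N(w)$, and Lemma 4 gives (P1) and (P2).

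*Skipping.* Use the same instance. In the tours of Lemma 4(a) only $z$ can be skipped, and this happens exactly when it would be late. In any tour, if the last customer is late on the ordinary route, then at least one customer is skipped. So (P1) and (P2) hold again.

*Chance constraints.* Use the same instance, with $\ell(\tau)=\max_v\Pr(v\text{ is late})$. Lemma 4 gives (P1) and (P2). Thus some tour has $\ell(\tau)\le\kappa-\varepsilon N_0+\varepsilon/2$ if and only if $N^*\ge N_0$.

*Proportional penalties.* Apply Lemma 2 to the negation of $\Gamma$, whose count is $2^{k'}-N(x)$. Let $T'=T+1$ and $\varphi(\sigma)=\sigma^+$. Then $\Phi(w)=\kappa-\varepsilon N(w)$, with $\kappa=2p(\gamma+\beta2^{k'})$ and $\varepsilon=2p\beta$. Choosing the least $K\ge2$ with $2A\delta\le\varepsilon/4$ gives (P1) and (P2).

In each case $K$ is polynomially bounded. The remaining arguments of Sections 4.2 and 4.3 use only (P1), (P2) and the choice of $h$, so they apply to all three penalty models. Membership follows from Theorem 1.

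**Theorem 6.** *Fix a rational $0<p<1$. Consider $p$-uniform instances with independent customers, one common deadline, integer locations on two parallel lines, and Euclidean distances rounded to the nearest integer.*

*(i) With fixed penalties, with proportional penalties and with skipping, the decision variant is $NP^{PP}$-complete. Computing $f^*$ and computing an optimal tour are both $FP^{NP^{PP}}$-complete.*

*(ii) With chance constraints, deciding whether a feasible tour exists is $NP^{PP}$-complete.*

## 5 Discussion and Conclusions

We have shown that the PTSPD attains the general upper bounds of [2] with independent, identically distributed customers and a single penalty value. For $p$-uniform line instances the classification is complete: the decision variant is in P for $p\in\{0,1\}$ and is $NP^{PP}$-complete for every other rational probability.

Lemma 2 does not refer to routing and applies to other problems. For example, Delay Selection asks for a path of maximum on-time probability through a chain of pairs of parallel arcs with independent two-point travel times. Evaluating a given path was known to be PP-complete under Turing reductions [5]. By Lemmas 1 and 2, deciding whether some path reaches a given on-time probability is $NP^{PP}$-complete.

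Theorem 2 shows what takes the place of the dependencies in [2], namely large travel times combined with exact optimization. Unless $NP^{PP}=NP$, Theorem 4 does not extend to unary travel times. Unless $NP^{PP}=P^{NP}$, finding a tour within a factor $1+1/\mathrm{poly}$ of the optimum is not $NP^{PP}$-hard for fixed penalties. We leave open the complexity of $p$-uniform instances that both lie on a single line and have a common deadline.
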